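# Sharp Worst-Case Conditioning of Leverage-Greedy Collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage-greedy collocation adds, at each step, the residual equation that most increases a regularized log-determinant. It has been proposed as a deterministic companion to residual-Christoffel sampling, which gives a well-conditioned interior system from $O(r\log r)$ random points in retained dimension $r$. We determine how far that guarantee extends to the greedy rule. Consider scalar equations with whitened, Christoffel-normalized rows, repetitions allowed, and regularization at most a small constant times $1/r$. For $r\ge64$ and $N\ge2r$, the worst-case condition number after $N$ steps is

$$1+\Theta\!\left(\frac{r^2\log(N/r)}{N}+\frac{r}{\sqrt N}\right).$$

The lower bound holds for every choice of weights on the selected points. In this setting, order $r^2\log r$ greedy points are therefore necessary and sufficient for a bounded condition number in the worst case. No value of the regularization brings the count below order $r^2$. The lower bounds also apply to the original, unnormalized algorithm for the Laplacian, with almost every draw of sine features and a large uniform candidate pool, on a domain adapted to the features.

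## 1 Introduction

Random feature collocation solves a linear partial differential equation by least squares in a fixed trial space. The resulting system is stable when the selected equations reproduce the residual norm on that space. Random sampling achieves this with few points, and greedy determinant maximization is an attractive deterministic substitute. We ask how many greedy points are needed for the same stability.

Let $L$ be the differential operator, $\varphi_1,\dots,\varphi_M$ the trial functions, and $\psi=(L\varphi_1,\dots,L\varphi_M)^\top$. Linghu and Wang [1] whiten $\psi$ on a retained space of dimension $r$ and sample from the associated Christoffel density. They prove that

$$N\ge 3\varepsilon^{-2}r\log(2r/\delta) \tag{1}$$

weighted points give a whitened interior Gram within $\varepsilon$ of the identity, with probability at least $1-\delta$. Their Algorithm 2 instead selects, without replacement from a finite pool,

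$$\mathbf x_{j+1}\in\arg\max_{\mathbf x}\ \psi(\mathbf x)^\top\Big(\lambda_{\rm g}I+\sum_{i\le j}\psi(\mathbf x_i)\psi(\mathbf x_i)^\top\Big)^{-1}\psi(\mathbf x). \tag{2}$$

This rule performs well in their experiments, but only a one-step determinant property is proved for it.

The benchmarks for point selection are known. Estimate (1) follows the theory of optimal weighted least squares [2]. Barrier methods remove its logarithm [3, 4]. Bartel [5] shows that the optimal worst-case number of weighted points, for complex function spaces, has order $\min\{r^2,r/\varepsilon^2\}$. In particular, order $r^2$ points always suffice for exact discretization.

Rule (2) is a regularized form of Wynn's algorithm for D-optimal design [6]. Quantitative analyses of this algorithm and its relatives control the determinant or the largest leverage score [7, 8]. Di Summa et al. [9] give tight examples for the volume attained by a greedy choice of exactly $r$ vectors. Greedy row addition is also used for rectangular maximum-volume submatrices [10], and Kozyrev and Osinsky [11] review the available guarantees. Determinant estimates of this kind leave room for a few extreme eigenvalues.

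Combining determinant maximization with Christoffel weights is an established remedy for ill-conditioning [12, 13]. Guo et al. [13] show that the weighted greedy method finds a perfectly conditioned $r$-point set, for a suitable start and tie-breaking, whenever one exists. They oversample by enlarging the approximation space, whereas (2) keeps the space fixed. We know of no earlier sharp condition-number bound for this oversampled rule. We study it with Christoffel normalization, because without normalization no upper bound is possible (Remark 1).

This paper establishes three results.

1. For the normalized rule with $r\ge64$, $N\ge2r$ and regularization at most $c_0/r$, we determine the worst-case value of the condition number minus one, up to absolute constants. It has order $r$ at $N=2r$, and the condition number becomes bounded at $N\asymp r^2\log r$.
2. The lower bound survives arbitrary reweighting. Greedy selection can thus use more points than an exact rule requires and still miss every stable rule. A bound of $1+r/(140\sqrt N)$ holds for every regularization.
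3. We realize the examples for (2) itself, with the Laplacian, random sine features and an independent uniform pool, on a finite union of balls chosen after the features.

Section 2 fixes the setting, and Section 3 constructs the examples. Section 4 proves the matching bounds, and Section 5 transfers the examples to random features. Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Problem formulation and normalized greedy selection

Throughout, $|\cdot|$ is the Euclidean norm and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Whitened and normalized residual rows

Let $\mu$ be the reference probability measure and $G=\mathbb E_\mu[\psi\psi^\top]$. Whitening on $r$ retained eigendirections of $G$ gives rows $\psi^\perp(\mathbf x)\in\mathbb R^r$ with $\mathbb E_\mu[\psi^\perp\psi^{\perp\top}]=I$. The residual-Christoffel function is $K=|\psi^\perp|^2$. Where $K>0$, put $v=\psi^\perp/\sqrt K$.

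Under the Christoffel measure $(K/r)\,d\mu$, the unit rows $v$ have second moment $I/r$. With the weights $r/(NK(\mathbf x_i))$ of [1], the sampled Gram is

$$\widehat G^\perp=\frac rN\sum_{i=1}^N v(\mathbf x_i)v(\mathbf x_i)^\top .$$

Accordingly, call a compact set $\mathcal V$ of unit vectors in $\mathbb R^r$ *admissible* if it carries a probability measure with second moment $I/r$.

### 2.2 Greedy runs and condition numbers

Fix $\lambda>0$. A *run* on $\mathcal V$ is a sequence satisfying

$$v_{j+1}\in\arg\max_{v\in\mathcal V}v^\top G_j^{-1}v,\qquad G_j=\lambda I+S_j,\qquad S_j=\sum_{i\le j}v_iv_i^\top . \tag{3}$$

We call $v^\top G_j^{-1}v$ the *score* of $v$ and write $\ell_j$ for the maximal score. Rows may repeat; Section 5 treats selection without replacement. Define

$$\kappa=\sqrt{\frac{\lambda_{\max}(S_N)}{\lambda_{\min}(S_N)}},\qquad 
\kappa^{\rm w}=\inf_{\omega_i\ge0}\sqrt{\frac{\lambda_{\max}\big(\sum_{i\le N}\omega_iv_iv_i^\top\big)}{\lambda_{\min}\big(\sum_{i\le N}\omega_iv_iv_i^\top\big)}},$$

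with value $+\infty$ for singular matrices. Thus $\kappa$ is the condition number of the whitened interior matrix with Christoffel weights, and $\kappa^{\rm w}\le\kappa$ is the best value under any weights.

We always assume $N\ge2r$ and write

$$T=\frac Nr,\qquad B=\frac{r^2\log(N/r)}N=\frac{r\log T}{T},\qquad t_j=\frac{\operatorname{tr}G_j}{r}=\lambda+\frac jr .$$

**Lemma 1 (Scores and multiplicities).** *Every run on an admissible set satisfies $\ell_j\ge\operatorname{tr}(G_j^{-1})/r\ge1/t_j$. No row occurs more than $T+1\le\frac32T$ times in its first $N$ steps.*

*Proof.* The mean score under the isotropic measure is $\operatorname{tr}(G_j^{-1})/r$, which is at least $1/t_j$ by the arithmetic–harmonic mean inequality. A row already selected $\nu$ times has score at most $1/(\lambda+\nu)$. Since $\ell_j\ge1/(\lambda+T)$ for $j\le N$, it can be selected again only if $\nu\le T$. ∎

**Remark 1 (Why normalization is needed).** Take $r=2$ and $R\ge1$. Let $\psi$ equal $(\sqrt2,0)$ and $(0,\sqrt2)$ on two sets of measure almost $1/2$, and $2(R,\pm1)$ on two sets of tiny measure, so that $G\approx I$. The first two rows lie inside the rectangle with vertices $2(\pm R,\pm1)$. Rule (2) therefore never selects them while both of the other rows are available. Its condition number is then at least about $R$, for every $N$ and all weights.

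## 3 Construction of the candidate sets

Each example contains an isotropic family of *test rows* that the greedy rule never selects. The other rows form three components.

- A *defect block* has condition number at least $\kappa_0$ under all weights. It raises the score of the test rows.
- A *clock* always offers a row whose score exceeds the clock average by a relative amount of order $1/k$, where $k$ counts completed batches. This advantage conceals the defect.
- *Reservoirs* let batch $k$ save its advantage for later, by receiving a fraction of order $1/k$ of its mass. The harmonic sum of these fractions produces the logarithm.

### 3.1 The clock

Let $D\ge1$ and $b=2^{2D+2}$. With $\mathsf Z=\operatorname{diag}(1,-1)$ and $\mathsf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the Jordan–Wigner matrices

$$\gamma_i=\mathsf Z^{\otimes(i-1)}\otimes\mathsf X\otimes I_2^{\otimes(2D+2-i)},\qquad 1\le i\le 2D+2,$$

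are symmetric, traceless, anticommuting involutions of $\mathbb R^b$. Put $\gamma(z)=\sum_i z_i\gamma_i$, so that

$$\gamma(w)\gamma(z)+\gamma(z)\gamma(w)=2\langle w,z\rangle I .$$

For a unit vector $w$, the matrix $\frac12(I+\gamma(w))$ is the orthogonal projector onto a space $\mathcal E(w)$ of dimension $b/2$. The identity above gives $u^\top\gamma(z)u'=\langle w,z\rangle u^\top u'$ for $u,u'\in\mathcal E(w)$. Hence, for $s>|z|$,

$$u^\top\Big(\frac{sI+\gamma(z)}2\Big)^{-1}u'=\frac{2(s-\langle w,z\rangle)}{s^2-|z|^2}\,u^\top u',\qquad u,u'\in\mathcal E(w). \tag{4}$$

Greedy selection among these spaces thus minimizes $\langle w,z\rangle$, as in herding [14]. We need an orbit of this iteration that stays away from the origin.

**Lemma 2 (A walk with unique best steps).** *Let $(D,k_*,\alpha)$ be either $(1,2,\frac14)$, the short walk, or $(D,b^4,2^{-56})$ with $D\ge2$, the long walk. There are unit vectors $w_0,w_1,\ldots\in\mathbb R^{2D+2}$, with partial sums $z_k=w_1+\dots+w_k$, such that:*

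1. *$|z_k|\le1$ and $w_0\perp w_k$ for $k\ge1$;*
2. *each of $w_1,\dots,w_{k_*}$ occurs only once, and $w_{k+2}=w_k$ for $k>k_*$;*
3. *for $k\ge1$, the number $a_k=-\langle w_{k+1},z_k\rangle$ lies in $[\frac12,\frac34]$, and $-\langle w_l,z_k\rangle\le a_k-\alpha$ whenever $w_l\ne w_{k+1}$.*

### 3.2 The defect block and the reservoirs

A *sign vector* has all coordinates equal to $\pm1$.

**Lemma 3 (Defect block).** *Let $q$ be even, $\kappa_0\ge1$, and $\chi=(\kappa_0-1)^2/\kappa_0$. There are unit vectors $f_1,\dots,f_q\in\mathbb R^q$ whose first two coordinates satisfy*

$$|f_i(1)|=\kappa_0|f_i(2)|, \tag{5}$$

*with the following property. Let $\Sigma=\lambda I+\sum_i n_if_if_i^\top$ with $0\le n_i\le\frac32T$, and let $\ell\ge\max_i f_i^\top\Sigma^{-1}f_i$. Then every sign vector $\sigma$ satisfies*

$$\sigma^\top\Sigma^{-1}\sigma\le(q+3\chi)\ell\quad\text{if }\chi\le q,\qquad 
\sigma^\top\Sigma^{-1}\sigma\le\Big(2+\frac{16(\kappa_0-1)^2T}{\lambda+T}\Big)\ell\quad\text{if }q=2 .$$

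**Lemma 4 (Reservoir).** *For $0<\eta\le1/20$, put*

$$p=(1,0),\qquad p^\pm=\Big(\sqrt{(1-\eta)/2},\ \pm\sqrt{(1+\eta)/2}\Big).$$

*Let $\Sigma\succ0$, let $\ell\ge\max_\pm (p^\pm)^\top\Sigma^{-1}p^\pm$, and let $\sigma\in\mathbb R^2$ be a sign vector. Then $\sigma^\top\Sigma^{-1}\sigma\le8\ell$. Suppose in addition that*

$$\Sigma=\lambda I+Epp^\top+\sum_\pm n_\pm p^\pm(p^\pm)^\top,\qquad \lambda\le1,\quad 0\le n_\pm\le\tfrac32T,\quad E\ge20\eta T .$$

*Then $\sigma^\top\Sigma^{-1}\sigma\le(2-\eta^2/2)\ell$.*

Lemmas 2–4 are proved in Appendix A.

### 3.3 Parameters and assembly

Let $r\ge64$. We use three settings, where $m$ is the number of reservoirs and $\delta_k$ is the fraction of mass they receive from batch $k$.

**Setting I** ($\lambda>0$ arbitrary). Use the short walk, $m=0$, $\delta_k=0$, $q=2$, and $\kappa_0=1+r/(140\sqrt N)$.

**Setting II** ($\lambda\le1$). Use the short walk, $m=0$, $\delta_k=0$, $q=2\lfloor r/8\rfloor$, and $\kappa_0=1+r/(6000T)$.

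**Setting III** ($\lambda\le1$ and $T_0\le T\le r^2$, where $T_0$ is a large absolute constant). Use the long walk with the largest $D$ for which $b\le T^{1/16}$. With $c_1=\alpha/5120$, set

$$q=2\lfloor r/8\rfloor,\qquad m=\lceil B\rceil,\qquad \eta=\frac{c_1B}{20m},\qquad \kappa_0=1+\frac{c_1^2B}{2400}.$$

Let $\delta_k=\alpha/(8k)$ for $b^2<k\le k_*$, and $\delta_k=0$ otherwise.

In Setting III we have $b\ge T^{1/16}/4$, $k_*\le T^{1/4}$, and $m/r\le T^{-1}\log T+T^{-1/2}$. For large $T_0$, the total $\Gamma=\sum_k\delta_k$ and the other parameters therefore satisfy

$$r\ge b^8,\qquad 7m<\frac{\alpha r}{64k_*},\qquad \frac{\alpha\log T}{160}\le\Gamma\le\frac{\alpha\log b}4 . \tag{6}$$

Moreover, since $m\le1+B$,

$$3\chi\le\frac{c_1^2}{800}\,\frac{B^2}{1+B}\le\frac{m\eta^2}2\le m . \tag{7}$$

In all settings put $J=\lceil r/(4b)\rceil$ and $n=Jb$. Then $r/4\le n\le r/2$, $m\le J$, $2m\le r/4$, and $q\le r/4$. In Settings II and III, also $\chi\le q$. Split the coordinates as

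$$\mathbb R^r=\mathcal C\oplus\mathcal P_1\oplus\dots\oplus\mathcal P_m\oplus\mathcal D\oplus\mathcal L .$$

Here $\mathcal C$ consists of $J$ copies of $\mathbb R^b$, each $\mathcal P_i$ is a plane, $\dim\mathcal D=q$, and $\mathcal L$ contains the remaining coordinates. If $m>0$, attach each copy $\iota$ to a plane $i(\iota)$ so that every plane receives at least $J/(2m)$ copies.

For each distinct $w_k$, fix an orthonormal basis $U_k$ of $\mathcal E(w_k)$. The indices with $\delta_k\ne0$ belong to vectors $w_k$ that occur only once. We may therefore replace those $U_k$ by $-U_k$, one after another, so that

$$\Big|\sum_{l\le k}\sqrt{\delta_l(1-\delta_l)}\sum_{u\in U_l}u\Big|^2\le\frac b2\sum_{l\le k}\delta_l\qquad\text{for all }k. \tag{8}$$

At each stage it suffices to make the new term have nonpositive inner product with the preceding sum.

The finite set $\mathcal V$ consists of the following unit vectors.

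- **Clock rows.** Batch $k$ contains the $n/2$ rows $\sqrt{1-\delta_k}\,u+\sqrt{\delta_k}\,p_{i(\iota)}$, where $u\in U_k$ is placed in copy $\iota$. The second term is absent when $\delta_k=0$.
- **Auxiliary rows.** These are $p_i,p_i^\pm\in\mathcal P_i$, the vectors $f_1,\dots,f_q\in\mathcal D$, and the coordinate vectors of $\mathcal L$.
- **Test rows.** These are $\sqrt{n/r}\,u+\sigma/\sqrt r$. Here $u$ ranges over an orthonormal eigenbasis of $\gamma(w_0)$ in each copy, and $\sigma$ ranges over all sign vectors of $\mathcal C^\perp$.

The uniform measure on the test rows has second moment $I/r$, so $\mathcal V$ is admissible.

## 4 Conditioning theory

### 4.1 An upper bound for every run

We use the log-determinant potential familiar from optimal design [6, 7]. The extreme eigenvalues require two further estimates, in Steps 3 and 4.

**Theorem 1 (Greedy conditioning).** *There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. If $r\ge2$, $N\ge2r$ and $0<\lambda\le c_0/r$, then every run on an admissible set satisfies*

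$$\kappa\le1+C\Big(B+\frac r{\sqrt N}\Big).$$

*Proof.* Let $y_1,\dots,y_r$ be the eigenvalues of $G_j/t_j$. Their mean is one. Define

$$\Phi_j=\sum_i(y_i-1-\log y_i)=r\log t_j-\log\det G_j,\qquad 
H_j=\sum_i\frac{(y_i-1)^2}{y_i}=t_j\operatorname{tr}G_j^{-1}-r .$$

The inequalities $1/y-1\ge-\log y$ and $(y-1)^2/y\ge2(y-1-\log y)/\max(1,y)$ give

$$H_j\ge\Phi_j,\qquad H_j\ge2\Phi_j/\max_iy_i . \tag{9}$$

*Step 1: the first $r$ rows.* For $j<r$, at least $r-j$ eigenvalues of $G_j$ equal $\lambda$. Lemma 1 gives $\ell_j\ge(r-j)/(r\lambda)$, so

$$\det G_r=\lambda^r\prod_{j<r}(1+\ell_j)\ge r!/r^r\ge e^{-r}.$$

Since $t_r\le2$, it follows that $\Phi_r\le2r$.

*Step 2: decay of the potential.* Let $j\ge r$ and $\nu_j=r(t_j+1)$, so that $j<\nu_j\le3j$ and $\nu_{j+1}=\nu_j+1$. By Lemma 1,

$$1+\ell_j\ge(1+1/t_j)(1+H_j/\nu_j).$$

Also $r\log(t_{j+1}/t_j)\le1/t_j$ and $1/t_j-\log(1+1/t_j)\le1/(2t_j^2)$. Hence

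$$\Phi_{j+1}\le\Phi_j-\log(1+H_j/\nu_j)+\frac{r^2}{2j^2}. \tag{10}$$

Summation shows that $\Phi_j\le3r$. If $H_j\ge\omega\Phi_j$ with $0\le\omega\le2$, the bound $\log(1+x)\ge x-x^2/2$ now gives

$$\Phi_{j+1}\le(1-\omega/\nu_j)\Phi_j+19r^2/j^2 . \tag{11}$$

Taking $\omega=1$ yields $\nu_j\Phi_{j+1}\le(\nu_j-1)\Phi_j+57r^2/j$. This telescopes to

$$\Phi_j\le h_j:=63\,\frac{r^2}{j}\log\frac{ej}r,\qquad j\ge r. \tag{12}$$

In particular, $\Phi_j\le CB$ for $N/2\le j\le N$.

*Step 3: both ends of the spectrum.* Since $\log y\le y/2$, we have $\max_i y_i\le2+2\Phi_j$. Therefore $\lambda_{\max}(S_N)\le CT(1+B)$.

Next sum (10) over $N/2\le j<N$. For some such $j$,

$$\log(1+H_j/\nu_j)\le CB/N .$$

Because $B/N\le1$, this implies $H_j\le CB$. Using $1/y_i\le2+H_j$ and $G_N\succeq G_j$, we obtain

$$\lambda_{\min}(G_N)\ge\frac{cT}{1+B}\ge\frac{c}{2r}.$$

For small enough $c_0$, it follows that $S_N\succeq G_N/2$. Thus $\kappa\le C(1+B)$.

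*Step 4: convergence to one.* Choose $N_0=\lceil C_0r^2\log(2r)\rceil$, with $C_0\ge2$ an absolute constant so large that $h_{N_0}\le1/100$. If $N\le N_0$, then $B\ge c$, and Step 3 proves the theorem.

For $j\ge N_0$, the sequence $h_j$ is decreasing, so $\Phi_j\le1/100$. This implies $|y_i-1|\le2\sqrt{\Phi_j}$. By (9), we may use $\omega_j=2-4\sqrt{h_j}$ in (11). The estimate

$$h_j\le h_{N_0}\frac{N_0}{j}\Big(1+\log\frac j{N_0}\Big)$$

shows that $\sum_{j\ge N_0}\sqrt{h_j}/j\le C$. Consequently,

$$\prod_{j=i}^{N-1}(1-\omega_j/\nu_j)\le C(i/N)^2,\qquad N_0\le i\le N .$$

Iterating (11) gives

$$\Phi_N\le C(N_0/N)^2+Cr^2/N\le C(B^2+r^2/N).$$

Finally, $\widehat G^\perp-I=(G_N-t_NI)/T$ and $t_N\le\frac32T$. Hence

$$\|\widehat G^\perp-I\|_2\le3\sqrt{\Phi_N}\le\min\big\{3/10,\ C(B+r/\sqrt N)\big\},$$

which completes the proof. ∎

### 4.2 A matching lower bound for all weights

**Proposition 1 (The test rows are never selected).** *In each setting of Section 3.3, a run may begin with batch 1 in any order. No run that does so selects a test row in its first $N$ steps.*

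*Proof.* The rows of batch 1 are orthonormal. While the run stays in that batch, each unselected row has score $1/\lambda$, the largest possible score of a unit vector. This proves the first claim.

We show by induction that at every later step, up to step $N$, the selected rows consist of:

- batches $1,\dots,k$, for some $k\ge1$;
- a proper subset of batch $k+1$, without repetition;
- some auxiliary rows.

Call the remaining rows of batch $k+1$ *due*, and let $\ell$ be the current maximal score. It suffices to show that all other clock rows and all test rows have score less than $\ell$.

Relative to $\mathcal C\oplus\mathcal C^\perp$, write the current regularized Gram as

$$\begin{pmatrix}X&Y\\Y^\top&A\end{pmatrix},\qquad X=\bigoplus_\iota X_\iota,\qquad Y=\sum_\iota y_\iota p_{i(\iota)}^\top ,$$

where $y_\iota$ lies in copy $\iota$, and $Y=0$ if $m=0$. Put $\Sigma=A-Y^\top X^{-1}Y$ and $\|x'\|_*^2=x'^\top\Sigma^{-1}x'$. For $x\in\mathcal C$ and $x'\in\mathcal C^\perp$, the score of $x+x'$ is

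$$x^\top X^{-1}x+\|x'-Y^\top X^{-1}x\|_*^2 . \tag{13}$$

The matrix $\Sigma$ is block diagonal with respect to the planes $\mathcal P_i$, the space $\mathcal D$, and the coordinate lines of $\mathcal L$. By (13), every auxiliary row $v$ satisfies $\|v\|_*^2\le\ell$.

*Step 1: scores within the clock.* The regularization and the completed batches contribute $\frac12(sI+\gamma(z))$ to each $X_\iota$, where

$$s=2\lambda+\sum_{l\le k}(1-\delta_l),\qquad z=\sum_{l\le k}(1-\delta_l)w_l .$$

Summation by parts and $|z_l|\le1$ give $|z-z_k|\le2\max_l\delta_l\le\alpha/4$. We have $s>|z|$, because either $z=z_k$ and $s>1$, or $k>b^2$ and $s\ge k/2$. Set

$$a=-\langle w_{k+1},z\rangle\in[\tfrac13,1],\qquad \ell'=\frac{2(s+a)}{s^2-|z|^2}\ge\frac2s,\qquad \theta=\frac{\alpha}{4(s+1)} .$$

By (4), the vectors of $U_{k+1}$ are orthogonal for the inverse of $\frac12(sI+\gamma(z))$. The Woodbury formula therefore gives, for $u\in U_{k+1}$,

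$$u^\top X_\iota^{-1}u=\begin{cases}\ell'&\text{if its row is due},\\[1mm] \dfrac{\ell'}{1+(1-\delta_{k+1})\ell'}\le\dfrac{s}{s+1}\,\ell'&\text{otherwise.}\end{cases}$$

Now let $u$ be a unit vector of $\mathcal E(w)$, where $w=\pm w_0$ or $w=w_l\ne w_{k+1}$. Lemma 2 gives $-\langle w,z\rangle\le a-\alpha/2$. Since $X_\iota\succeq\frac12(sI+\gamma(z))$, formula (4) yields $u^\top X_\iota^{-1}u\le(1-2\theta)\ell'$.

Some row is due, so $\ell\ge(1-\delta_{k+1})\ell'$ by (13). Also $\delta_{k+1}\le\theta$: either it vanishes, or $\lambda\le1$ and $s+1\le2(k+1)$. We conclude that

$$u^\top X_\iota^{-1}u\le(1-\theta)\ell \tag{14}$$

for the unit vector $u\in\mathcal C$ underlying any test row or any clock row that is not due.

*Step 2: the coupling is negligible.* Let $\beta=\max_\iota|X_\iota^{-1}y_\iota|$. This is zero unless we are in Setting III with $k\ge b^2$. In that case $s\ge b^2/2$ and $X_\iota\succeq(s/4)I$.

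The complete batches contribute at most $\sqrt{b\Gamma/2}$ to $|y_\iota|$, by (8). The partial batch contributes at most the same amount. Hence $|y_\iota|^2\le b\log b$ by (6), and $\beta\le4\sqrt{b\log b}/s$. For large $T_0$, and thus large $b$,

$$\frac{6\beta}b+\beta^2\le\frac1s\Big(24\sqrt{\frac{\log b}b}+\frac{32\log b}b\Big)\le\frac\theta8 . \tag{15}$$

Consider a clock row that is not due, with parameter $\delta\le b^{-2}$. By (13)–(15), its score is at most

$$(1-\delta)(1-\theta)\ell+(\sqrt\delta+\beta)^2\ell\le(1-\theta/2+\theta/8)\ell<\ell .$$

*Step 3: the score of a test row.* Let $\Xi$ be any number for which all sign vectors of $\mathcal C^\perp$ satisfy

$$\|\sigma\|_*^2\le(r-n+\Xi)\ell .$$

For a test row in copy $\iota$, the vector $Y^\top X^{-1}x$ is a multiple of $p_{i(\iota)}$ of length at most $\beta$. Block diagonality, the Cauchy–Schwarz inequality and Lemma 4 give $|\sigma^\top\Sigma^{-1}p_i|\le3\ell$. Its score is thus at most

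$$\Big(\frac nr(1-\theta)+\frac{r-n+\Xi}r+\frac{6\beta}{\sqrt r}+\beta^2\Big)\ell\le\Big(1-\frac\theta8+\frac\Xi r\Big)\ell .$$

Here we used $n\ge r/4$, (6) and (15). It remains to find $\Xi<r\theta/8$.

*Step 4: choosing $\Xi$.* Each coordinate of $\mathcal L$ contributes at most $\ell$ to $\|\sigma\|_*^2$. Lemma 1 supplies the multiplicity bounds in Lemmas 3 and 4.

In Settings I and II, $k\le2N/n\le8T$, so $r\theta/8\ge r/(1152(\lambda+T))$. Lemma 3 permits

$$\Xi=\frac{16r}{140^2(\lambda+T)}\quad\text{in Setting I},\qquad \Xi=3\chi\le\frac{r}{2000T}\quad\text{in Setting II}.$$

Both values are small enough; in Setting II we use $\lambda+T\le\frac32T$.

In Setting III with $k<k_*$, Lemmas 3 and 4 permit $\Xi=3\chi+6m$. By (6) and (7),

$$\Xi\le7m<\frac{\alpha r}{64k_*}\le\frac{r\theta}8 .$$

Finally, consider Setting III with $k\ge k_*$. All batches with $\delta_l\ne0$ are complete, and (8) gives $|y_\iota|^2\le b\Gamma/2$. Each copy contributes to the coefficient of $p_ip_i^\top$ in $\Sigma$ the amount

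$$\frac{b\Gamma}2-y_\iota^\top X_\iota^{-1}y_\iota\ge\frac{b\Gamma}2\Big(1-\frac4s\Big)\ge\frac{b\Gamma}4 .$$

Selections of $p_i$ only increase this coefficient. On each plane, $\Sigma$ therefore has the form in Lemma 4, with

$$E\ge\frac J{2m}\cdot\frac{b\Gamma}4\ge\frac{r\Gamma}{32m}\ge\frac{c_1r\log T}{m}=20\eta T .$$

We may take $\Xi=3\chi-m\eta^2/2$, which is nonpositive by (7). This closes the induction. ∎

**Theorem 2 (Lower bound under arbitrary reweighting).** *Let $r\ge64$ and $N\ge2r$.*

1. *For every $\lambda>0$, some run on a finite admissible set has $\kappa^{\rm w}\ge1+r/(140\sqrt N)$.*
2. *For every $0<\lambda\le1$, some run on a finite admissible set has*
$$\kappa^{\rm w}\ge1+c\Big(B+\frac r{\sqrt N}\Big).$$

*Proof.* Take a run from Proposition 1, and let $e_1,e_2$ be the first two coordinate vectors of $\mathcal D$. Every selected row is either orthogonal to $\mathcal D$ or one of the $f_i$. By (5), every weighted Gram $S$ of these rows satisfies

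$$e_1^\top Se_1=\kappa_0^2\,e_2^\top Se_2 .$$

Hence $\kappa^{\rm w}\ge\kappa_0$. Setting I proves the first statement.

For the second, it suffices to attain $\kappa_0\ge1+cB$ and then use the better of that example and Setting I. Setting II does this for $T\le T_0$, and Setting III does it for $T_0\le T\le r^2$. For $T\ge r^2$, we have $B\le2r/\sqrt N$, so Setting I suffices. ∎

### 4.3 Sample complexity

**Corollary 1 (Number of greedy points).** *Let $r$ exceed an absolute constant, $0<\lambda\le c_0/r$, and $0<\varepsilon\le1$. The least $N\ge2r$ for which every run on every admissible set has $\kappa\le1+\varepsilon$ is, up to absolute factors,*

$$\frac{r^2\log r}{\varepsilon}+\frac{r^2}{\varepsilon^2}.$$

*The same holds with $\kappa^{\rm w}$ in place of $\kappa$.*

*Proof.* For $2r\le N\le r^2$, we have $B\ge\log r$, so Theorem 2 excludes this range when $r$ is large. For $r^2\le N\le r^3$, the quantity $B$ is comparable to $r^2\log r/N$. For $N\ge r^3$, both of these are $O(r/\sqrt N)$. Thus, for $N\ge r^2$, Theorems 1 and 2 show that the worst cases of $\kappa-1$ and $\kappa^{\rm w}-1$ are comparable to $r^2\log r/N+r/\sqrt N$. ∎

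At fixed tolerance and failure probability, the greedy count exceeds (1) by a factor of order $r$.

**Remark 2 (What the greedy rule does control).** Under the hypotheses of Theorem 1, Step 3 of its proof also gives $\operatorname{tr}\big((\widehat G^\perp)^{-1}\big)\le Cr$ for every $N\ge2r$. By (12), at most $CB$ eigenvalues of $\widehat G^\perp$ lie outside $[1/4,3]$. The loss is carried by outlying eigenvalues, so it is compatible with the good accuracy and iteration counts reported in [1].

## 5 Realization by random features

The runs above use a particular resolution of ties in the first batch. A small perturbation removes this dependence for rule (2).

**Theorem 3 (Sine features for the Laplacian).** *Let $r\ge64$, $N\ge2r$, and $L=-\Delta$ on $\mathbb R^d$, $d\ge1$. Let*

$$\varphi_i(\mathbf x)=\sin(\xi_i\cdot\mathbf x+\phi_i),\qquad 1\le i\le M=r,$$

*with arbitrary phases and independent frequencies that have densities. Put $\varsigma=\frac12\min_i|\xi_i|^2$. Almost surely, for every $\lambda_{\rm g}>0$, there is a finite union of balls $\Omega$ with the following properties.*

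1. *For normalized volume $\mu$ on $\Omega$, the residual Gram $G$ has eigenvalue ratio at most $2$, so all $r$ directions are retained.*
2. *Apply rule (2), without replacement and with any tie-breaking, to $P$ independent uniform candidates. With probability tending to one as $P\to\infty$, the selected whitened rows satisfy $\kappa^{\rm w}\ge1+cr/\sqrt N$. If $\lambda_{\rm g}\le\varsigma^2$, they satisfy*
$$\kappa^{\rm w}\ge1+c\Big(B+\frac r{\sqrt N}\Big).$$

*The same conclusions hold for the normalized rule, with the condition $\lambda\le1$ in place of $\lambda_{\rm g}\le\varsigma^2$, provided its first point lies in a designated ball.*

*Proof.* For rule (2), put $\lambda=\lambda_{\rm g}/\varsigma^2$. The rule then coincides with (3) applied to the rows $\psi/\varsigma$. Let $\mathcal V$ and $\kappa_0>1$ be the example used in the relevant part of Theorem 2.

We use the following stability property of a finite set $\mathcal U$ of vectors. Suppose that each candidate row is sufficiently close to an element of $\mathcal U$, called its label, and that every label is available at each of the first $N$ steps. Then the labels of the selected rows form a run on $\mathcal U$. Indeed, there are finitely many label sequences. Each one that is not a run is excluded by a strict inequality between two scores, and that inequality persists under small perturbations.

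Choose a tolerance $\zeta\in(0,1)$ for which this property holds for $\mathcal V$. The function $1/\kappa^{\rm w}$ is continuous in $N$ nonzero rows, since it is a maximum over the compact simplex of weights. We may therefore also require that rows within $\zeta$ of a sequence of non-test rows have $\kappa^{\rm w}\ge(1+\kappa_0)/2$.

Form $\mathcal U$ from $\mathcal V$ by moving each row by at most $\zeta/2$, keeping the rows distinct.

- For rule (2), lengthen the rows of batch 1 by a common factor. Every run on $\mathcal U$ then begins with that batch.
- For the normalized rule, fix a row $v_1$ of batch 1. Apply one small generic rotation to all rows outside that batch, so that none is orthogonal to $v_1$. A unit row has score $1/\lambda$ only if it is orthogonal to all selected rows. Every run starting from $v_1$ therefore begins with batch 1.

In both cases the test rows remain isotropic. Choose a tolerance $\zeta'\le\zeta/2$ for the stability property of $\mathcal U$.

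Almost surely the first coordinates of $\xi_1,\dots,\xi_r$ are linearly independent over $\mathbb Q$. Kronecker's theorem states that the corresponding linear flow is dense in the $r$-torus. Since

$$\psi_i(\mathbf x)=|\xi_i|^2\sin(\xi_i\cdot\mathbf x+\phi_i),$$

the closure of the range of $\psi/\varsigma$ contains the ball of radius $2$.

For each $u\in\mathcal U$, choose a small ball on which $\psi/\varsigma$ is as close to $u$ as desired. Shrink these disjoint balls so that the test balls have equal volume and the others have negligible total volume. Let $\Omega$ be their union. Then $G$ is as close as desired to $\varsigma^2I/r$, which proves the first statement. We can also ensure that $\psi/\varsigma$ and $(rG)^{-1/2}\psi$ are within $\zeta'$ of their labels, and likewise the normalized rows in the second case. Whitening by $G^{-1/2}$ differs from that of [1] only by an orthogonal map.

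With probability tending to one, every ball contains at least $N$ candidates. The selected labels then form a run on both $\mathcal U$ and $\mathcal V$. This run begins with batch 1, provided in the normalized case that the first point lies in the ball of $v_1$. By Proposition 1 it contains no test row. Hence $\kappa^{\rm w}\ge(1+\kappa_0)/2$. ∎

On the same domain, population residual-Christoffel sampling satisfies the guarantee (1). The separation between the two algorithms therefore occurs within the setting of [1].

**Remark 3 (Scope of the examples).** The domain is disconnected and depends on the features, on $N$, and on the regularization. No lower bound is claimed for a fixed square. The constant $T_0$ is very large, so the logarithmic factor is an asymptotic phenomenon, while Settings I and II have explicit constants. All results concern the scalar interior block.

## 6 Conclusion and outlook

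For normalized rows and small regularization, leverage-greedy selection has a polynomial conditioning guarantee from $2r$ points onward, and that guarantee is sharp. A bounded condition number requires order $r^2\log r$ points in the worst case, even with the best weights. The random sampling theorem of [1] thus has no worst-case counterpart of comparable size for its deterministic companion. Barrier potentials [3], which follow the extreme eigenvalues directly, remain an alternative when a deterministic certificate is needed.

Three questions remain open here: the sharp dependence on larger regularization, the corresponding law for systems of equations, and conditions on the domain and features under which $O(r)$ greedy points suffice.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 2.* Write $\mathbb R^{2D+2}=\mathbb R^D\oplus\mathbb R^D\oplus\operatorname{span}\{w_0,g_*\}$, with $w_0,g_*$ orthonormal. Choose unit vectors $g_2,\dots,g_{k_*+1}$, with even indices in the first summand and odd indices in the second, such that

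$$|\langle g_k,g_l\rangle|\le1-2\alpha\qquad(k\ne l).$$

This is immediate for the short walk. For the long walk, put $\rho=2^{-27}$ and take a maximal set of unit vectors in $\mathbb R^D$ with $|g\pm g'|\ge\rho$ for distinct members. This separation gives the required bound on inner products. The balls of radius $2\rho$ around these vectors and their negatives cover the shell $1-\rho\le|x|\le1$, whose relative volume is at least $\rho$. The set therefore has at least $\frac14(2\rho)^{1-D}=2^{26D-28}\ge b^4$ elements.

Extend the sequence by $g_{k+2}=g_k$ for $k\ge k_*$, and define

$$w_{1}=\frac{g_2}{2\sqrt2}+\sqrt{\tfrac78}\,g_*,\qquad w_{2}=\frac{g_2}{2\sqrt2}-\sqrt{\tfrac78}\,g_*,\qquad w_k=\frac{g_k-g_{k-1}}{\sqrt2}\quad(k\ge3).$$

These are unit vectors, and $z_k=g_k/\sqrt2$ for $k\ge2$. Properties 1 and 2 follow.

For $k\ge2$, we have $a_k=1/2$. If $l\ge3$, only one of $g_l,g_{l-1}$ lies in the same summand as $g_k$. Thus

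$$-\langle w_l,z_k\rangle=\tfrac12\langle g_{l-1}-g_l,g_k\rangle\le\tfrac12-\alpha$$

unless $g_{l-1}=g_k$, in which case $w_l=w_{k+1}$. For $l\le2$, we have $-\langle w_l,z_k\rangle\le1/4$.

For $k=1$, we have $a_1=3/4$, and $-\langle w_l,z_1\rangle\le1/4$ for all $l\ne2$. This proves property 3. ∎

*Proof of Lemma 3.* Let $O$ be an orthogonal $q\times q$ matrix whose first two rows are $(1,1,\dots,1)/\sqrt q$ and $(1,-1,\dots,1,-1)/\sqrt q$. Put

$$(\varrho_1,\dots,\varrho_q)=\frac q{q+\chi}\,(\kappa_0,\kappa_0^{-1},1,\dots,1),\qquad F=\operatorname{diag}(\varrho)^{1/2}O,$$

and let $f_i$ be the columns of $F$. They are unit vectors satisfying (5). Every diagonal entry of $(F^\top F)^{-1}$ equals

$$\tau=\frac1q\sum_l\frac1{\varrho_l}=(1+\chi/q)^2 .$$

Let $\nu=n_i$ be the smallest count. Then $\Sigma\succeq\lambda I+\nu\operatorname{diag}(\varrho)$. Concavity of $y\mapsto y/(\lambda y+\nu)$ gives

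$$\sigma^\top\Sigma^{-1}\sigma\le\sum_l\frac1{\lambda+\nu\varrho_l}\le\frac{q\tau}{\lambda\tau+\nu}. \tag{16}$$

The dual vector $g$, defined by $g^\top f_i=1$ and $g^\top f_l=0$ for $l\ne i$, has $|g|^2=\tau$. By the Cauchy–Schwarz inequality,

$$\ell\ge f_i^\top\Sigma^{-1}f_i\ge\frac1{g^\top\Sigma g}=\frac1{\lambda\tau+\nu}.$$

Thus $\sigma^\top\Sigma^{-1}\sigma\le q\tau\ell$. If $\chi\le q$, then $q\tau\le q+3\chi$, which proves the first bound.

For $q=2$, write $\varrho_{1,2}=1\pm x$. Then $|f_1^\top f_2|=x$ and

$$x^2\le\tau-1=\tfrac14(\kappa_0-\kappa_0^{-1})^2\le(\kappa_0-1)^2 .$$

If $\lambda\le3T$, the bound $2\tau\ell$ already suffices. Otherwise put $y=3x^2T/(2\lambda)\le1/2$. The first inequality in (16), together with $\ell\ge1/(f_i^\top\Sigma f_i)$, gives

$$\sigma^\top\Sigma^{-1}\sigma\le\frac2{(\lambda+\nu)(1-y)},\qquad \ell\ge\frac1{(\lambda+\nu)(1+y)} .$$

Hence $\sigma^\top\Sigma^{-1}\sigma\le(2+8y)\ell$. Since $8y\le16x^2T/(\lambda+T)$, the second bound follows. ∎

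*Proof of Lemma 4.* Put $R=\Sigma^{-1}$. Adding the scores of $p^+$ and $p^-$ gives $(1-\eta)\operatorname{tr}R\le2\ell$. Therefore $\sigma^\top R\sigma\le2\operatorname{tr}R\le8\ell$.

Under the additional hypotheses, let $\nu=n_++n_-\le3T$. The formula for a $2\times2$ inverse gives

$$\frac{R_{22}-R_{11}}{\operatorname{tr}R}=\frac{\Sigma_{11}-\Sigma_{22}}{\operatorname{tr}\Sigma}=\frac{E-\eta\nu}{2\lambda+E+\nu}\ge2\eta .$$

The last inequality holds because $(1-2\eta)E\ge18\eta T\ge\eta(3\nu+4\lambda)$.

Let $y^\pm=(1,\pm1)/\sqrt2$. Using $|R_{12}|\le\frac12\operatorname{tr}R$ and $1-\sqrt{1-\eta^2}\le\eta^2$, we obtain

$$(p^\pm)^\top Rp^\pm-(y^\pm)^\top Ry^\pm\ge\frac\eta2(R_{22}-R_{11})-\eta^2|R_{12}|\ge\frac{\eta^2}2\operatorname{tr}R\ge\frac{\eta^2}2(y^\pm)^\top Ry^\pm .$$

Every sign vector is $\pm\sqrt2\,y^+$ or $\pm\sqrt2\,y^-$. Thus $\sigma^\top R\sigma\le2\ell/(1+\eta^2/2)\le(2-\eta^2/2)\ell$. ∎
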